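# A Short Regret Analysis of Block Coordinate Gradient Methods for Online Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hua, Kadomoto and Yamashita proved $O(\sqrt T)$ regret bounds for the block coordinate gradient (BCG) method under the cyclic rule and under the random rule. We derive both bounds, under the same assumptions, from one lemma whose proof adds two inequalities. The gradient error of a cyclic sweep is absorbed by the proximal term, so neither the step length nor the norm of the cyclic gradient has to be estimated. The argument also removes one term from the cyclic bound.

**Keywords.** Block coordinate gradient method, Cyclic rule, Random rule, Regret, Online convex optimization.

## 1 Introduction

In online convex programming, a player picks a point $x^t$ of a convex set $\Omega$ and only afterwards learns the loss $F^t$. We consider losses
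$$F^t(x)=f^t(x)+\tau\psi(x),\qquad t=1,2,\dots,$$
where $f^t$ is convex and differentiable, $\tau>0$, and $\psi$ is convex and block separable. The regret against a point $u\in\Omega$ is
$$R(T)=\sum_{t=1}^T\big[F^t(x^t)-F^t(u)\big].$$
Our bounds hold for every $u$, and so for the best decision in hindsight.

Zinkevich [13] obtained regret $O(\sqrt T)$ for the greedy projection method, and Duchi et al. [2] treated regularized losses. Hua, Kadomoto and Yamashita [4] extended the bound to methods that update one block at a time. With the constants of Sections 2 and 3, their main theorem [4, Theorem 4.1] says that the cyclic method satisfies
$$R(T)\le\Big(\frac{c\bar\beta\bar G^2}{2}+\frac{D^2}{2c\underline\beta}+M\tilde GDc\Big)(2\sqrt T-1)+\tau DG,\tag{1.1}$$
where $\bar G=G+MD$ and $\tilde G=\bar\beta\sqrt{2\bar G^2+2\tau^2G^2}$. For the random method they show [4, Theorem 4.4] that
$$E[R(T)]<\Big(\frac{c\bar\beta G^2}{2}+\frac{D^2}{2c\underline\beta\,\underline p}\Big)(2\sqrt T-1)+\frac{\tau(D^2+G^2)}{2\underline p}.\tag{1.2}$$
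(Their statement has $\bar G$ in the first term. We quote the stronger form reached in their proof.)

The cyclic rule is the harder case, because a sweep uses a vector $g^t$ of partial gradients taken at different points. The proof in [4] handles this through four estimates. It bounds $\|g^t\|$, deduces a bound on $\|x^{t+1}-x^t\|$, bounds the usual gradient term, and bounds the error $\langle\nabla f^t(x^t)-g^t,x^t-u\rangle$ (Lemmas 3.1, 4.2, 4.4 and 4.5 there). The earlier stochastic analysis of Xu and Yin [12] isolates the same error and also estimates the step length separately. The later cyclic method of Lin, Shames and Nešić [8] updates only one block per loss, so it is a different algorithm. We know of no proof of (1.1) other than that of [4].

In this paper the four estimates are replaced by one line, inequality (4.2). We pair the gradient error with $x^{t+1}-u$ instead of $x^t-u$. The usual gradient term and the error then total at most $\bar G\|x^{t+1}-x^t\|$. The proximal step supplies a negative multiple of $\|x^{t+1}-x^t\|^2$, which controls this quantity whatever the step length is. The cyclic method therefore needs just one more use of the Cauchy–Schwarz inequality than the full gradient method, and the term $M\tilde GDc$ in (1.1) disappears.

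The ingredients have precedents. The proximal inequality and the telescoping of $\psi$ are used as in [2]. Splitting the regret at the next iterate is familiar from [7, 9, 10]. For a fixed objective, Hong et al. [3] bound the optimality gap after a sweep by a multiple of the step length. Song and Diakonikolas [11, Lemma 1] pair the error with the new iterate, alongside a negative squared step, for an extrapolated cyclic method. Our contribution is the observation that this pairing reduces (1.1) to the full gradient argument, for every $c>0$. For the random rule we use the known weights $1/p_i$ of [1, 4] and claim no new idea.

Section 2 describes the methods, and Section 3 gives the assumptions and two elementary facts. Section 4 proves the bounds, and Section 5 concludes.

We write $\|\cdot\|$ for the Euclidean norm, $x_i$ for the $i$-th block of $x$, and $\nabla_i$ for the corresponding partial gradient.

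## 2 Block coordinate gradient methods for the online convex optimization problem

Let $\Omega=\Omega_1\times\dots\times\Omega_N\subseteq\mathbb R^n$ be closed and convex. Let $\psi(x)=\sum_{i=1}^N\psi_i(x_i)$, where each $\psi_i$ is convex, lower semicontinuous and finite on $\Omega_i$. As in [4, Definition 2.1], the sequence of losses is part of the problem, so it does not depend on the random choices of the method.

For a learning rate $\lambda_{t,i}>0$, the block update is
$$P_{t,i}(x_i,g_i)=\operatorname*{argmin}_{z\in\Omega_i}\Big\{\langle g_i,z\rangle+\tau\psi_i(z)+\frac{\|z-x_i\|^2}{2\lambda_{t,i}}\Big\}.\tag{2.1}$$
The minimizer exists and is unique because the objective is lower semicontinuous and strongly convex. Both methods of [4] start at a point $x^1\in\operatorname{int}\Omega$.

**Algorithm 1 (cyclic rule, C-BCG).** At time $t$, for $i=1,\dots,N$ in turn, set
$$x_i^{t+1}=P_{t,i}\big(x_i^t,\ \nabla_if^t(x_1^{t+1},\dots,x_{i-1}^{t+1},x_i^t,\dots,x_N^t)\big).$$

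**Algorithm 2 (random rule, R-BCG).** At time $t$, draw one index, equal to $i$ with probability $p_i>0$ independently of the past. Set
$$x_i^{t+1}=P_{t,i}\big(x_i^t,\nabla_if^t(x^t)\big)$$
and keep the other blocks unchanged. We write $\underline p=\min_ip_i$.

## 3 Basic assumptions

The assumptions and their numbering are those of [4]. The third goes back to [5].

**Assumption 3.1.** *The set $\Omega$ is compact, with diameter $D$.*

**Assumption 3.2.** *On $\Omega$, the gradients of all $f^t$ and the subgradients of $\psi$ have norm at most $G$, where $G>0$.*

**Assumption 3.3.** *Put $g_i^t(x,y)=\nabla_if^t(y_1,\dots,y_{i-1},x_i,\dots,x_N)$. There is $M\ge0$ such that*
$$\|g^t(x,y)-\nabla f^t(x)\|\le M\|x-y\|\qquad\text{for all }t\text{ and all }x,y\in\Omega.$$

**Assumption 3.4.** *The learning rates are $\lambda_{t,i}=c\beta_i/\sqrt t$, with $c>0$ and $0<\underline\beta\le\beta_i\le\bar\beta$.*

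A finite convex function has a subgradient at every interior point of its domain. We may therefore fix $\eta\in\partial\psi(x^1)$, and $\|\eta\|\le G$. No other subgradient of $\psi$ will be used.

We need two standard facts. The first is the optimality condition for (2.1): if $y_i=P_{t,i}(x_i,g_i)$ and $u_i\in\Omega_i$, then
$$\begin{aligned}
\langle g_i,y_i-u_i\rangle+\tau[\psi_i(y_i)-\psi_i(u_i)]
&\le\frac{\langle y_i-x_i,u_i-y_i\rangle}{\lambda_{t,i}}\\
&=\frac{\|x_i-u_i\|^2-\|y_i-u_i\|^2-\|x_i-y_i\|^2}{2\lambda_{t,i}}.
\end{aligned}\tag{3.1}$$
To see this, compare the objective of (2.1) at $y_i$ and at $y_i+s(u_i-y_i)$, use the convexity of $\psi_i$, divide by $s$, and let $s\downarrow0$.

The second is the summation used in [13]: for $v_1,\dots,v_{T+1}\in[0,K]$,
$$\sum_{t=1}^T\sqrt t\,(v_t-v_{t+1})\le\sum_{t=1}^T(\sqrt t-\sqrt{t-1})\,v_t\le K\sqrt T,
\qquad
\sum_{t=1}^T\frac1{\sqrt t}\le1+\int_1^T\frac{ds}{\sqrt s}=2\sqrt T-1.\tag{3.2}$$

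## 4 Regret analysis

Fix $T\ge1$ and $u\in\Omega$, and put
$$V(x)=\sum_{i=1}^N\frac{\|x_i-u_i\|^2}{2c\beta_i}.$$
The following lemma serves both rules.

**Lemma 4.1.** *Let Assumptions 3.1, 3.2 and 3.4 hold. Let $x\in\Omega$, $g\in\mathbb R^n$, and $y_i=P_{t,i}(x_i,g_i)$ for all $i$. If $\|g-\nabla f^t(x)\|\le m\|x-y\|$ for some $m\ge0$, then*
$$F^t(x)-F^t(u)\le\frac{c\bar\beta(G+mD)^2}{2\sqrt t}+\sqrt t\,[V(x)-V(y)]+\tau[\psi(x)-\psi(y)].\tag{4.1}$$

*Proof.* Let $r=\|x-y\|$. Convexity gives $f^t(x)-f^t(u)\le\langle\nabla f^t(x),x-u\rangle$, so
$$f^t(x)-f^t(u)-\langle g,y-u\rangle\le\langle\nabla f^t(x),x-y\rangle+\langle\nabla f^t(x)-g,y-u\rangle\le(G+mD)\,r.\tag{4.2}$$
Summing (3.1) over $i$ and using $\lambda_{t,i}\le\lambda:=c\bar\beta/\sqrt t$, we get
$$\langle g,y-u\rangle+\tau[\psi(y)-\psi(u)]\le\sqrt t\,[V(x)-V(y)]-\frac{r^2}{2\lambda}.\tag{4.3}$$
Add (4.2) and (4.3), and add $\tau[\psi(x)-\psi(y)]$ to both sides. Since $ar-r^2/(2\lambda)\le\lambda a^2/2$ with $a=G+mD$, the result is (4.1). □

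### 4.1 Regret of the BCG method with the cyclic rule

**Theorem 4.2.** *Under Assumptions 3.1–3.4, the C-BCG method satisfies*
$$R(T)\le\frac{c\bar\beta\bar G^2}{2}(2\sqrt T-1)+\frac{D^2}{2c\underline\beta}\sqrt T+\tau DG,\tag{4.4}$$
*where $\bar G=G+MD$. In particular, (1.1) holds.*

*Proof.* By Assumption 3.3, Lemma 4.1 applies with $x=x^t$, $y=x^{t+1}$, $g=g^t(x^t,x^{t+1})$ and $m=M$. Sum (4.1) over $t$. Since $0\le V\le D^2/(2c\underline\beta)$ on $\Omega$, (3.2) gives the first two terms of (4.4). The last sum telescopes to
$$\tau[\psi(x^1)-\psi(x^{T+1})]\le\tau\langle\eta,x^1-x^{T+1}\rangle\le\tau DG.$$
Finally, (1.1) follows because $\sqrt T\le2\sqrt T-1$ and $M\tilde GDc\ge0$. □

**Remark 4.3.** For $N=1$ we may take $M=0$. If also $\psi=0$ and $c=\underline\beta=\bar\beta=1$, the last sum vanishes, and the proof gives exactly the bound $G^2(\sqrt T-\frac12)+\frac12D^2\sqrt T$ of [13].

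### 4.2 Regret of the BCG method with the random rule

**Theorem 4.4.** *Under Assumptions 3.1, 3.2 and 3.4, the R-BCG method satisfies*
$$E[R(T)]<\frac{c\bar\beta G^2}{2}(2\sqrt T-1)+\frac{D^2}{2c\underline\beta\,\underline p}\sqrt T+\frac{\tau DG}{\underline p}.\tag{4.5}$$
*In particular, (1.2) holds.*

*Proof.* Apply Lemma 4.1 with $x=x^t$, $g=\nabla f^t(x^t)$ and $m=0$, and call the resulting point $y^t$. Given the past, $x_i^{t+1}$ equals $y_i^t$ with probability $p_i$ and equals $x_i^t$ otherwise. Hence every function $h:\Omega_i\to\mathbb R$ satisfies
$$E[h(x_i^t)-h(y_i^t)]=p_i^{-1}E[h(x_i^t)-h(x_i^{t+1})].$$
Let $V_p$ and $\psi_p$ be obtained from $V$ and $\psi$ by dividing the $i$-th summand by $p_i$. The expectation of (4.1) then reads
$$E[F^t(x^t)-F^t(u)]\le\frac{c\bar\beta G^2}{2\sqrt t}+\sqrt t\,E[V_p(x^t)-V_p(x^{t+1})]+\tau E[\psi_p(x^t)-\psi_p(x^{t+1})].$$
Sum over $t$. Since $0\le V_p\le D^2/(2c\underline\beta\,\underline p)$, (3.2) gives the first two terms of (4.5). The last sum telescopes. By separability $\eta_i\in\partial\psi_i(x_i^1)$, so for each of the finitely many outcomes
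$$\psi_p(x^1)-\psi_p(x^{T+1})\le\sum_{i=1}^N\frac{\|\eta_i\|\,\|x_i^1-x_i^{T+1}\|}{p_i}\le\frac{G\|x^1-x^{T+1}\|}{\underline p}<\frac{DG}{\underline p}.$$
The last inequality is strict because $x^1\in\operatorname{int}\Omega$. This proves (4.5), and (1.2) follows from $\sqrt T\le2\sqrt T-1$ and $2DG\le D^2+G^2$. □

The stochastic results [4, Corollaries 4.3 and 4.7] follow by the usual online-to-batch conversion [6]. Let $f^t=f(\cdot,z_t)$, where the samples $z_t$ are independent, identically distributed and independent of the block choices. Assume that $f$ is measurable and that $\tilde F(x)=E_z[f(x,z)]+\tau\psi(x)$ is finite on $\Omega$.

**Corollary 4.5.** *Let the assumptions of Theorem 4.2 (respectively Theorem 4.4) hold for all samples with the same constants, and put $\bar x^T=\frac1T\sum_{t=1}^Tx^t$. Then $E[\tilde F(\bar x^T)]-\tilde F(u)$ is at most $1/T$ times the right side of (4.4) (respectively (4.5)).*

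*Proof.* The point $x^t$ is independent of $z_t$, so $E[F^t(x^t)-F^t(u)]=E[\tilde F(x^t)]-\tilde F(u)$. By convexity, $E[\tilde F(\bar x^T)]-\tilde F(u)\le E[R(T)]/T$. Now apply the theorem conditionally on the samples. □

## 5 Conclusion

Both regret theorems of [4] follow from Lemma 4.1. The lemma shows that a gradient error of at most $M$ times the step length has the same effect on the one-step bound as raising the gradient bound from $G$ to $G+MD$. For the cyclic rule this yields (1.1) without the term $M\tilde GDc$. Because the step length is never estimated, a bound on one subgradient of $\psi$ at $x^1$ suffices. The proofs thus also cover regularizers whose subgradients are unbounded at the boundary of $\Omega$, such as the indicator function of $\Omega$.
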